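\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Generalization error of AdaBoost for stable weak learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of the stability of a weak learner survives boosting. The weak learner is assumed to be $\lambda$-Lipschitz in total variation and to have edge at least $\gamma$. Its range may have infinite VC dimension. Kutin and Niyogi showed in 2001 that $T$ rounds of AdaBoost on $n$ examples are then stable with a constant $2^{T^{2}+O(T)}/n$, which leaves open whether stability can explain the behaviour of long runs. We show that it cannot. The worst-case constant grows like $2^{\Theta(T)}/n$, and after $O(\ln n)$ rounds AdaBoost can separate the sample with a constant margin while its generalization error is at least $9/10$. Even with the best stopping time, the sample size needed for error $\varepsilon$ is $(1/\varepsilon)^{\Theta(\ln(1+\gamma\lambda)/\gamma^{2})}$, which is exponential in $1/\gamma$.

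\bigskip

\noindent The answer changes if the weak learner receives $m$ examples drawn according to the weights instead of the weights themselves. We prove an error bound of order $\sqrt{m}/n$, with polynomial dependence on the other parameters. It covers the usual choice $m=n$, for which compression bounds are vacuous. The transition between the two behaviours occurs at $m=n^{2}$, up to logarithmic factors.
\end{abstract}

\section{Introduction and motivation}

\noindent Boosting builds an accurate classifier from a procedure that is only slightly better than guessing. This procedure, the weak learner, is a map $W$ from weighted sets of labelled examples to functions with values in $[-1,1]$. Given a learning set of $n$ independent examples, AdaBoost \cite{FS97} calls $W$ for $T$ rounds. At each round it moves weight towards the examples that are badly classified, and it finally returns a linear combination $F_{T}$ of the answers. If each answer has correlation at least $\gamma$ with the weighted labels, the training error is at most $e^{-\gamma^{2}T/2}$. The quantity of interest, however, is the generalization error $R(F_{T})$, the probability of misclassifying a new example. There are two standard ways to pass the weights to $W$. In \textit{boosting by reweighting}, $W$ receives the weighted sample. In \textit{boosting by resampling}, it receives $m$ examples drawn according to the weights. We regard reweighting as the case $m=\infty$.

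\bigskip

\noindent The question studied here is the following: if $W$ is stable, does AdaBoost generalize, and for how many rounds?

\bigskip

\noindent The classical analyses rest on other properties of $W$. Margin bounds \cite{SFBL98} require the range of $W$ to have small capacity, for instance finite VC dimension; see \cite{H26} for a recent tight bound for AdaBoost. Compression bounds \cite[Chapter 4]{SF12} apply to every weak learner, but only to boosting by resampling. They are of order $mT/n$ up to logarithms, so they give nothing for $m\geq n$.

\bigskip

\noindent Algorithmic stability \cite{DW79,BE02} yields generalization bounds without any capacity assumption. Kutin and Niyogi \cite{KN01} (see also \cite{KN02}) applied it to boosting by reweighting. They assumed that $W$ is $\lambda$-Lipschitz from the total variation distance to the uniform distance, and that its error stays away from zero. They proved that, with high probability, replacing one example changes $F_{T}$ by at most $2^{T^{2}+O(T)}/n$. Gao and Zhou \cite{GZ10} obtained a transfer result of the same kind for a weaker notion of stability, which also suits binary weak learners. The bound of \cite{KN01} covers about $\sqrt{\ln n}$ rounds, whereas about $\gamma^{-2}\ln n$ rounds are needed to guarantee that the sample is fitted. To our knowledge, it has remained open whether the rapid growth in $T$ is an artefact of the proof, and whether a stable weak learner can make AdaBoost overfit. Table \ref{chart} shows what was known and what is proved here.

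\begin{table}[th]
\begin{center}
{\small
\begin{tabular}{lll}\hline
Draws per round & Earlier results & This article\\\hline\hline
$mT\ll n$ & error $\widetilde{O}(mT/n)$ & error $\widetilde{O}(\lambda T^{2}\sqrt{m}/n)$\\
$n\leq m\ll n^{2}$ & -- & error $\widetilde{O}(\lambda T^{2}\sqrt{m}/n)$\\
$m\geq2000\,n^{2}\ln n$ & -- & error $9/10$ possible at $T=O(\ln n)$\\
$m=\infty$ & stability $2^{T^{2}+O(T)}/n$ & stability $2^{\Theta(T)}/n$, best error $n^{-\Theta(\kappa)}$\\\hline
\end{tabular}}
\end{center}
\caption{AdaBoost with a stable weak learner. The first two rows apply once the sample is fitted (with margin $1$ in the last column).}
\label{chart}
\end{table}

\noindent Our \textbf{main results} are stated precisely in Section \ref{results}. Put
\[
\kappa=\frac{\gamma^{2}}{\ln(1+\gamma\lambda)},
\]
and suppose that $\lambda\geq1$ and that $\lambda/\gamma$ exceeds an absolute constant. For boosting by reweighting, in the worst case over stable weak learners,
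\[
c\,n^{-C\kappa}\;\leq\;\inf_{T\geq1}R(F_{T})\;\leq\;C\,n^{-\kappa/6}.
\]
The upper bound is attained by an explicit stopping rule. In the example behind the lower bound, the error rises to $9/10$ after $O(1+\ln n/\ln(1+\gamma\lambda))$ rounds and stays there, although every training example then has normalized margin at least $\gamma/4$. For boosting by resampling with $T\approx8\gamma^{-2}\ln n$ rounds and $m$ not too small, we obtain instead
\[
R(F_{T})\leq C\lambda T^{2}\ln(nT)\,\frac{\sqrt{m}}{n}.
\]
The range $m\ll n^{2}$ of this bound cannot be enlarged by more than logarithmic factors, because the counterexample works as soon as $m\geq2000\,n^{2}\ln n$.

\bigskip

\noindent The mechanism is as follows. In one call, a stable learner can react to a single example only by an amount of order $1/n$. This is enough to imprint on \emph{all} the weights a faint codeword that describes the sample. At the next call the learner reads the codeword, and the Lipschitz condition now allows it to answer more strongly. The codeword grows geometrically until the sample can be memorized. With $m$ draws, a pattern in the weights is visible only above the level $1/\sqrt{m}$, so the process cannot start when $m\ll n^{2}$.

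\bigskip

\noindent Several ingredients come from earlier work. The upper bound compares the predictor with one trained without a block of examples, and uses that block as a test set. This is the hold-out argument of Devroye and Wagner \cite{DW79}, which Cornec \cite{C10} developed for general cross-validation schemes and predictors that are Lipschitz in total variation. We combine it with a pointwise change of measure, as in \cite{BF07}, whose reference law is a run on the remaining examples, as in \cite{NHDKR19}. A weak learner that knows the target and hides its errors on unseen points was used in \cite{HLR23} to show that AdaBoost loses a logarithmic factor for VC classes. Encoding a sample in the output or in the iterates of an algorithm is a known way to produce overfitting \cite{NSSSU18,SSK25}, and exponential growth of instability was found for accelerated gradient descent in \cite{AK21}.

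\bigskip

\noindent Section 2 defines the algorithm and the notion of stability. Section \ref{results} proves the upper bound, then the lower bound, and then derives the sample complexity. The standard inequalities that we use are stated in the appendix.

\section{Notations and definitions}

\subsection{AdaBoost}

\noindent Let $\mathcal{X}$ be a standard Borel space and $\mathcal{Z}=\mathcal{X}\times\{-1,1\}$. The learning set $\mathcal{D}_{n}$ consists of $n\geq2$ independent examples $Z_{i}=(X_{i},Y_{i})$ with law $\mathbb{P}$. For $F:\mathcal{X}\to\mathbb{R}$, the generalization error and the training error at margin $1$ are
\[
R(F)=\mathbb{P}\{(x,y):yF(x)\leq0\},\qquad
\widehat{R}_{1}(F)=\frac{1}{n}\sum_{i=1}^{n}\one\{Y_{i}F(X_{i})\leq1\}.
\]
For finitely supported measures we write $p(\varphi)=\sum_{z}p(z)\varphi(z)$ and $\|p-q\|=\sum_{z}|p(z)-q(z)|$. A \emph{weak learner} $W$ maps each finitely supported probability measure $p$ on $\mathcal{Z}$ to a function $W(p):\mathcal{X}\to[-1,1]$, and $W(p)(x)$ is jointly measurable. The \emph{edge} of a function $h$ under $p$ is $\sum_{x,y}p(x,y)\,yh(x)$.

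A probability vector $p$ on $\{1,\ldots,n\}$ also stands for the measure $\sum_{i}p(i)\delta_{Z_{i}}$. Passing from vectors to measures does not increase distances. The letter $C$ denotes absolute constants.

\begin{definition}[AdaBoost with $m$ draws]
Let $m\in\{1,2,\ldots,\infty\}$ and $F_{0}=0$. Round $t\geq1$ consists of the following operations.
\begin{enumerate}
\item Form the probability vector $p_{t}(i)\propto\exp(-Y_{i}F_{t-1}(X_{i}))$.
\item If $m=\infty$, put $\widehat{p}_{t}=p_{t}$. Otherwise draw indices $D_{t,1},\ldots,D_{t,m}$ independently from $p_{t}$, and let $\widehat{p}_{t}$ be their empirical distribution.
\item Put $h_{t}=W(\widehat{p}_{t})$, and let $r_{t}$ be the edge of $h_{t}$ under $p_{t}$.
\item Put $F_{t}=F_{t-1}+\alpha_{t}h_{t}$, where $\alpha_{t}=\artanh r_{t}=\frac{1}{2}\ln\frac{1+r_{t}}{1-r_{t}}$.
\end{enumerate}
\end{definition}

\noindent So that the run is always defined, we truncate $\alpha_{t}$ to $[-1,1]$. This has no effect when $|r_{t}|\leq3/4$, which holds on all the events used in Theorem \ref{lower} and in the corollaries. These results therefore concern the unmodified algorithm.

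\subsection{Stability of the weak learner}

\noindent Up to the scaling of the labels, the next notion is the $L_{1}$-stability of \cite{KN01}.

\begin{definition}[Stability]
A weak learner $W$ is $\lambda$-stable if, for all $p$ and $q$,
\[
\|W(p)-W(q)\|_{\infty}\leq\lambda\|p-q\|.
\]
\end{definition}

\noindent On an unweighted sample of size $n$, replacing one example changes the output of such a learner by at most $2\lambda/n$. It is thus uniformly stable in the sense of \cite{BE02}.

\begin{example}[Kernel vote]
If $|K|\leq1$, then $W(p)(x)=\sum_{x',y'}p(x',y')\,y'K(x,x')$ is $1$-stable.
\end{example}

\begin{example}[Bagging]
Let $A$ be any rule with values in $[-1,1]$ that is trained on $k$ examples, and let $W(p)$ be its average over $k$ independent draws from $p$. Then $W$ is $k$-stable, because $\|p^{\otimes k}-q^{\otimes k}\|\leq k\|p-q\|$.
\end{example}

\begin{table}[th]
\begin{center}
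\begin{tabular}{ll}\hline
Notation & Meaning\\\hline\hline
$n$, $m$, $T$ & numbers of examples, of draws per round, of rounds\\
$p_{t}$, $\widehat{p}_{t}$ & weights at round $t$, measure given to $W$\\
$r_{t}$, $\alpha_{t}$ & edge and step at round $t$\\
$R$, $\widehat{R}_{1}$ & generalization error, training error at margin $1$\\
$\lambda$, $\gamma$, $\kappa$ & stability, guaranteed edge, $\gamma^{2}/\ln(1+\gamma\lambda)$\\\hline
\end{tabular}
\end{center}
\caption{Summary of the notation}
\end{table}

\section{Results for AdaBoost with stable weak learners}
\label{results}

\subsection{Hypotheses $\mathcal{H}$}

\noindent Let $0<\gamma\leq1/4$ and $\lambda\geq1$. A pair $(\mathbb{P},W)$ satisfies $\mathcal{H}$ if:
\begin{itemize}
\item $W$ is $\lambda$-stable;
\item $Y=f(X)$ for some measurable $f:\mathcal{X}\to\{-1,1\}$;
\item for every $p$ carried by the graph of $f$, the edge of $W(p)$ under $p$ lies in $[\gamma,1/2]$.
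\end{itemize}
The upper limit $1/2$ plays the role of the weakness assumption of \cite{KN01}. It can always be enforced by halving $W$, which also halves $\gamma$.

\subsection{Upper bound}

\noindent The first theorem uses only stability, so the labels may be noisy. Its proof needs two facts about exponential weights.

\begin{lemma}\label{tilt}
Let $q$ be a positive probability vector, let $|\varphi|\leq d$, and let $q'\propto qe^{-\varphi}$ be a probability vector. Then $\|q-q'\|\leq d$ and $q(q/q')\leq e^{d^{2}}$.
\end{lemma}

\noindent{\bfseries Proof}

\noindent For $0\leq s\leq1$ let $q_{s}\propto qe^{-s\varphi}$. Then $\|\partial_{s}q_{s}\|=q_{s}(|\varphi-q_{s}(\varphi)|)\leq q_{s}(\varphi^{2})^{1/2}\leq d$, and we integrate in $s$. For the second claim, $q(q/q')=q(e^{\varphi})\,q(e^{-\varphi})\leq q(\cosh\varphi)^{2}\leq e^{d^{2}}$. $\Box$

\begin{theorem}[Margin bound]\label{upper}
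Let $W$ be $\lambda$-stable, let $\mathbb{P}$ be arbitrary and let $0<\delta<1$. Put $k_{T}=T\ln(3nT)+\ln(8nT^{2}/\delta)$ and
\[
G_{T}=\prod_{t=1}^{T}(1+\lambda|\alpha_{t}|)\quad\text{if }m=\infty,\qquad
G_{T}=\sqrt{m}\,\Big(1+\lambda\sum_{t=1}^{T}|\alpha_{t}|\Big)\quad\text{if }m<\infty.
\]
With probability at least $1-\delta$, for all $T\geq1$,
\[
R(F_{T})\leq8\widehat{R}_{1}(F_{T})+162\,\frac{G_{T}k_{T}}{n}.
\]
The same holds for any other rule that chooses $\alpha_{t}\in[-1,1]$ from $\mathcal{D}_{n}$ and the draws of rounds $1,\ldots,t$.
\end{theorem}

\noindent{\bfseries Proof}

\noindent There are four steps:
\begin{itemize}
\item we define auxiliary runs that avoid a random block of examples;
\item we show that the block is a valid test set for these runs;
\item we show that one of these runs stays close to the true run;
\item we choose a block for which both facts can be used.
\end{itemize}
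Throughout, $\mathcal{G}$ is the $\sigma$-field generated by $\mathcal{D}_{n}$ and all the draws of the true run.

\medskip

\noindent\textbf{1. The auxiliary runs.}
Fix $T$ and $1\leq v<n$. Let $I$ be a uniformly random subset of $\{1,\ldots,n\}$ of size $v$, independent of $\mathcal{G}$. Let $q_{t}$ be $p_{t}$ conditioned on $I^{c}$, so that $\|p_{t}-q_{t}\|=2p_{t}(I)$.

If $m<\infty$, put $J_{t,l}=D_{t,l}$ when $D_{t,l}\notin I$, and otherwise let $J_{t,l}$ be a fresh draw from $q_{t}$. Given $\mathcal{D}_{n}$, $I$ and all the draws of earlier rounds, the indices $J_{t,1},\ldots,J_{t,m}$ are independent with law $q_{t}$. Their empirical distribution $\widehat{q}_{t}$ satisfies $\|\widehat{p}_{t}-\widehat{q}_{t}\|\leq2\widehat{p}_{t}(I)$. We write $J$ for the array $(J_{t,l})_{t\leq T,\,l\leq m}$.

Let $A$ be the set of multiples of $1/(nT)$ in $[-1,1]$, so $|A|\leq3nT$. For $a\in A^{T}$, define $F_{0}^{a}=0$, the probability vectors $q_{t}^{a}(i)\propto\exp(-Y_{i}F_{t-1}^{a}(X_{i}))$ on $I^{c}$, and
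\[
F_{t}^{a}=F_{t-1}^{a}+a_{t}W(q_{t}^{a})\quad(m=\infty),\qquad
F_{t}^{a}=F_{t-1}^{a}+a_{t}W(\widehat{q}_{t})\quad(m<\infty).
\]
Put
\[
\rho_{a}=\mathbb{P}\{(x,y):yF_{T}^{a}(x)\leq\tfrac12\},\qquad
N_{a}=\#\{i\in I:Y_{i}F_{T}^{a}(X_{i})\leq\tfrac12\}.
\]
Finally put $Q_{a}=0$ if $m=\infty$, and otherwise
\[
Q_{a}=m\sum_{t=0}^{T-1}\max_{i}|F_{t}(X_{i})-F_{t}^{a}(X_{i})|^{2}.
\]

\medskip

\noindent\textbf{2. The block is a valid test set.}
Let $\Phi_{a}=\exp(v\rho_{a}/2-N_{a})$. We claim that, for every fixed $a$,
\begin{equation}\label{evalue}
\E\sqrt{\Phi_{a}e^{-Q_{a}}}\leq1.
\end{equation}
A binomial variable $N$ with parameters $v$ and $\rho$ satisfies
\begin{equation}\label{binom}
\E e^{-N}=(1-(1-e^{-1})\rho)^{v}\leq e^{-v\rho/2}.
\end{equation}
If $m=\infty$, then $F_{T}^{a}$ is a function of $I$ and of $Z_{I^{c}}=(Z_{i})_{i\notin I}$. Conditioning on these variables and using \eqref{binom} gives $\E\Phi_{a}\leq1$, hence \eqref{evalue}.

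Suppose now that $m<\infty$. Then $F_{T}^{a}$ is a function of $I$, $Z_{I^{c}}$ and $J$. For a fixed array $j$ with entries in $I^{c}$, let $\Phi_{a}(j)$ be the value of $\Phi_{a}$ computed with $j$ in place of $J$. By \eqref{binom}, $\E[\Phi_{a}(j)\mid I,Z_{I^{c}}]\leq1$. Put $\pi_{a}(j)=\prod_{t,l}q_{t}^{a}(j_{t,l})$, where $q_{t}^{a}$ is computed from the first $t-1$ rows of $j$. This is a probability distribution on arrays, and it depends only on $I$ and $Z_{I^{c}}$. Consider the ratio
\[
M_{a}=\prod_{t=1}^{T}\prod_{l=1}^{m}\frac{q_{t}^{a}(J_{t,l})}{q_{t}(J_{t,l})}.
\]
For each $t$, the variable $\prod_{l}\one\{J_{t,l}=j_{t,l}\}/q_{t}(j_{t,l})$ has conditional mean $1$ given $\mathcal{D}_{n}$, $I$ and the earlier rounds. Hence $\E[M_{a}\one\{J=j\}\mid\mathcal{D}_{n},I]=\pi_{a}(j)$, and so
\[
\E[M_{a}\Phi_{a}]=\E\sum_{j}\pi_{a}(j)\Phi_{a}(j)\leq1.
\]
By Lemma \ref{tilt}, the factor of $M_{a}^{-1}$ that belongs to round $t$ has conditional mean at most $\exp(m\max_{i}|F_{t-1}(X_{i})-F_{t-1}^{a}(X_{i})|^{2})$. Hence $\E[M_{a}^{-1}e^{-Q_{a}}]\leq1$. The Cauchy--Schwarz inequality now gives \eqref{evalue}.

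Let $U_{T,v}=\sum_{a\in A^{T}}\sqrt{\Phi_{a}e^{-Q_{a}}}$, so that $\E U_{T,v}\leq(3nT)^{T}$. By Markov's inequality, the bound
\begin{equation}\label{good}
\E[U_{T,v}\mid\mathcal{G}]\leq e^{k_{T}}/4
\end{equation}
fails with probability at most $\delta/(2nT^{2})$. With probability at least $1-\delta$, it therefore holds for all $T$ and $v$. From now on we fix a learning set and a true run with this property, and we fix $T$.

\medskip

\noindent\textbf{3. One auxiliary run is close to the true run.}
Choose $a\in A^{T}$ with $|a_{t}-\alpha_{t}|\leq1/(nT)$ for all $t$, and put $e_{t}=\|F_{t}-F_{t}^{a}\|_{\infty}$.

If $m=\infty$, Lemma \ref{tilt} gives $\|p_{t}-q_{t}^{a}\|\leq2p_{t}(I)+e_{t-1}$. By stability,
\[
e_{t}\leq(1+\lambda|\alpha_{t}|)e_{t-1}+2\lambda|\alpha_{t}|p_{t}(I)+\frac{1}{nT}.
\]
Dividing by $G_{t}\geq1$ and summing over $t$, we get
\begin{equation}\label{close1}
e_{T}\leq G_{T}\Big(2\nu(I)+\frac1n\Big),\qquad\nu=\sum_{t=1}^{T}\frac{\lambda|\alpha_{t}|}{G_{t}}\,p_{t}.
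\end{equation}
The mass of $\nu$ is $\sum_{t}(1/G_{t-1}-1/G_{t})\leq1$, where $G_{0}=1$.

If $m<\infty$, stability gives $e_{t}\leq e_{t-1}+2\lambda|\alpha_{t}|\widehat{p}_{t}(I)+1/(nT)$. Thus
\begin{equation}\label{close2}
\max_{t\leq T}e_{t}\leq\frac{G_{T}}{\sqrt{m}}\Big(2\nu(I)+\frac1n\Big),\qquad
\nu=\frac{\lambda\sum_{t\leq T}|\alpha_{t}|\,\widehat{p}_{t}}{1+\lambda\sum_{t\leq T}|\alpha_{t}|}.
\end{equation}
In both cases $\nu$ has mass at most $1$ and does not depend on $I$.

\medskip

\noindent\textbf{4. Choice of the block.}
Take $v=\lfloor n/(18G_{T})\rfloor$. If $v=0$, the announced bound exceeds $1$. Otherwise $v\geq n/(36G_{T})$. Given $\mathcal{G}$, Markov's inequality and \eqref{good} show that each of the inequalities
\[
\nu(I)\leq\frac{4v}{n},\qquad\#\{i\in I:Y_{i}F_{T}(X_{i})\leq1\}\leq4v\widehat{R}_{1}(F_{T}),\qquad U_{T,v}\leq e^{k_{T}}
\]
fails with probability at most $1/4$. Fix an outcome of $I$ (and of $J$) that satisfies all three.

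The first inequality gives $2\nu(I)+1/n\leq9v/n\leq1/(2G_{T})$. By \eqref{close1} or \eqref{close2}, $e_{T}\leq1/2$ and $Q_{a}\leq T/4$. From $e_{T}\leq1/2$ we get $R(F_{T})\leq\rho_{a}$ and, with the second inequality, $N_{a}\leq4v\widehat{R}_{1}(F_{T})$. The third inequality gives $v\rho_{a}/2\leq N_{a}+Q_{a}+2k_{T}$. Since $T\leq k_{T}$,
\[
R(F_{T})\leq8\widehat{R}_{1}(F_{T})+\frac{T/2+4k_{T}}{v}\leq8\widehat{R}_{1}(F_{T})+162\,\frac{G_{T}k_{T}}{n}.\qquad\Box
\]

\subsection{Lower bound}

\noindent For $m=\infty$ and edges equal to $\gamma$, Theorem \ref{upper} becomes vacuous after about $\ln n/\ln(1+\gamma\lambda)$ rounds. For finite $m$, it becomes vacuous near $m=n^{2}$. The next theorem shows that AdaBoost can indeed fail beyond these two limits.

\begin{theorem}[Overfitting]\label{lower}
Let $0<\gamma\leq1/4$, $\lambda\geq40000\,\gamma$ and $n\geq1000$, and put
\[
T_{0}=\left\lceil\frac{\ln n}{\ln(1+\gamma\lambda/3200)}\right\rceil.
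\]
Let $X$ have any atomless law $\mu$, and let $Y=f(X)$ for any measurable $f:\mathcal{X}\to\{-1,1\}$. There is a $\lambda$-stable weak learner, whose edge is exactly $\gamma$ under every $p$ carried by the graph of $f$, with the following property. Let $2000\,n^{2}\ln n\leq m\leq\infty$. With probability at least $9/10$, for all integers $T$ with $1\leq T\leq\exp(m/(500n^{2}))$:
\begin{enumerate}
\item[(i)] $\gamma/2\leq\alpha_{T}\leq2\gamma$ and $R(F_{T})\geq\frac{1}{600}\,n^{-12800\kappa}$;
\item[(ii)] if $T\geq40T_{0}$, then
\[
\min_{i}Y_{i}F_{T}(X_{i})\geq\frac{\gamma}{4}\sum_{t=1}^{T}\alpha_{t}\qquad\text{and}\qquad R(F_{T})\geq\frac{9}{10}.
\]
\end{enumerate}
\end{theorem}

\noindent The range of $T$ is unrestricted for $m=\infty$, and it always contains $\{1,\ldots,n^{4}\}$.

\bigskip

\noindent{\bfseries Proof}

\noindent There are five steps:
\begin{itemize}
\item we construct the weak learner and check that it is stable;
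\item we describe a typical run;
\item we show that the learner reads from the weights which cells are occupied;
\item we show that its confidence grows geometrically;
\item we compute the margins.
\end{itemize}

\noindent\textbf{1. The weak learner.}
Put
\[
L=\frac{\lambda}{100\gamma}\geq400,\qquad w_{\max}=4\gamma^{2}T_{0},\qquad\eta=\frac{e^{-w_{\max}}}{400},\qquad\mathcal{U}=\{0,1\}^{10n}.
\]
Since $\mu$ is atomless, the space $(\mathcal{X},\mu)$ carries the following mutually independent objects: a cell index $\iota(x)$, uniform on $\{1,\ldots,10n\}$; a set $B$ of measure $\eta$; and, for each $u\in\mathcal{U}$, a uniform sign $\xi_{u}(x)\in\{-1,1\}$. A vector $u$ describes the union of cells $O_{u}=\{x:u_{\iota(x)}=1\}$, and its codeword is $c_{u}=\xi_{u}\one_{B^{c}}$.

The learner looks only at the marginal of its input on $\mathcal{X}$, which we again call $p$. Taking marginals does not increase distances. Let $\overline{p}(x)=\min(2p(x),1/n)$. Define the score of $u$ by
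\[
s_{u}(p)=p(B^{c})\,\overline{p}(c_{u})-\overline{p}(B^{c})\,p(c_{u})-\sum_{j=1}^{10n}\Big|\frac{u_{j}}{n}-\min\Big(2p(\iota=j),\frac1n\Big)\Big|,
\]
and its lead by $\Delta_{u}(p)=\big(s_{u}(p)-\max_{u'\neq u}s_{u'}(p)\big)_{+}$. At most one vector $u$ has a positive lead. For $s\geq0$ let
\[
\theta(s)=\min(s,1),\qquad\zeta(s)=\tfrac14\min\big(s,(2-s)_{+}\big).
\]
With $\psi^{0}=1-2\cdot\one_{B}$ and $\psi^{u}=2\cdot\one_{O_{u}}-1$, put
\begin{align*}
\psi_{p}&=\psi^{0}+\sum_{u\in\mathcal{U}}\Big[\theta(L\Delta_{u}(p))\,(\psi^{u}-\psi^{0})+\zeta(L\Delta_{u}(p))\,c_{u}\Big],\\
g_{p}&=\gamma\big(1+\psi_{p}-p(\psi_{p})\big),\qquad W(p)=f\,g_{p}.
\end{align*}
At most one term of the sum is nonzero, so $|\psi_{p}|\leq5/4$ and $|g_{p}|\leq7\gamma/2\leq1$. If the input is carried by the graph of $f$, the edge is $p(g_{p})=\gamma$.

We check stability. The measure $\overline{p}$ has mass at most $2$, and $\|\overline{p}-\overline{q}\|\leq2\|p-q\|$. Each of the two products in $s_{u}$ is therefore $4$-Lipschitz. The last sum is $2$-Lipschitz, so $s_{u}$ is $10$-Lipschitz and $\Delta_{u}$ is $20$-Lipschitz. If different vectors $u$ and $u'$ lead at $p$ and at $q$, then
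\[
\Delta_{u}(p)+\Delta_{u'}(q)\leq s_{u}(p)-s_{u'}(p)+s_{u'}(q)-s_{u}(q)\leq20\|p-q\|.
\]
In every case, $\sum_{u}|\Delta_{u}(p)-\Delta_{u}(q)|\leq20\|p-q\|$. Hence $\|\psi_{p}-\psi_{q}\|_{\infty}\leq(2+\frac14)\,20L\|p-q\|=45L\|p-q\|$, and
\[
\|W(p)-W(q)\|_{\infty}\leq\gamma\,(90L+\tfrac54)\,\|p-q\|\leq\lambda\|p-q\|.
\]

\medskip

\noindent\textbf{2. A typical run.}
The points $X_{i}$ are almost surely distinct. Let $\mu_{n}$ be their empirical measure, and let $u^{\ast}\in\mathcal{U}$ indicate the cells that they occupy. Write $c=c_{u^{\ast}}$ and $O=O_{u^{\ast}}$. The set $O$ contains the sample and $\mu(O)\leq1/10$. With $|u-u^{\ast}|$ the Hamming distance, consider the conditions
\begin{equation}\label{sample}
\begin{gathered}
\mu_{n}(B)\leq20\eta,\qquad|\mu_{n}(\xi_{u^{\ast}})|\leq\tfrac{1}{10},\\
\mu_{n}(|\xi_{u^{\ast}}-\xi_{u}|)\geq\tfrac12\quad\text{whenever }1\leq|u-u^{\ast}|\leq n/100.
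\end{gathered}
\end{equation}
The first fails with probability at most $1/20$, by Markov's inequality. Given the cell indices of the sample, $u^{\ast}$ is fixed and the $\xi_{u}(X_{i})$ are independent uniform signs. By Hoeffding's inequality, the second condition fails with probability at most $2e^{-n/200}$, and the third fails for a given $u$ with probability at most $e^{-n/8}$. The third condition concerns at most $(1000e)^{n/100}\leq e^{0.08n}$ vectors $u$.

Define $\varphi_{u}=\mu_{n}(c_{u})\one_{B^{c}}-\mu_{n}(B^{c})\,c_{u}$. Then $|\varphi_{u}|\leq2$ and $\mu_{n}(\varphi_{u})=0$. At round $t$, consider the conditions
\begin{equation}\label{draws}
\begin{gathered}
\max_{i}|\widehat{p}_{t}(i)-p_{t}(i)|\leq\frac{1}{25n},\\
(\widehat{p}_{t}-p_{t})(\varphi_{u^{\ast}}-\varphi_{u})\geq-\frac{|u-u^{\ast}|}{2n}\quad\text{for all }u\neq u^{\ast}.
\end{gathered}
\end{equation}
They are trivial if $m=\infty$. Otherwise put $\omega=m/n^{2}$, so that $e^{-\omega/1000}\leq n^{-2}$. At most $(10n)^{j}$ vectors lie at distance $j$ from $u^{\ast}$. By Hoeffding's inequality, given the past, \eqref{draws} fails with probability at most
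\[
2ne^{-2\omega/625}+\sum_{j\geq1}(10n)^{j}e^{-\omega j^{2}/128}\leq\frac{22}{n}\,e^{-\omega/500}.
\]
Here we used that $2/625$ and $1/128$ both exceed $1/1000+1/500$. The probability that \eqref{sample} fails, or that \eqref{draws} fails in one of the first $e^{\omega/500}$ rounds, is thus at most
\[
\frac{1}{20}+2e^{-n/200}+e^{-n/25}+\frac{22}{n}\leq\frac{1}{10}.
\]
We assume \eqref{sample} and \eqref{draws} from now on. The rest of the proof is deterministic.

\medskip

\noindent\textbf{3. The learner reads $u^{\ast}$.}
Suppose that at round $t$
\begin{equation}\label{state}
p_{t}(i)=\frac{\exp\big(-b\,c(X_{i})+w\one_{B}(X_{i})\big)}{nS},\qquad0\leq b\leq\tfrac{1}{10},\quad0\leq w\leq w_{\max},
\end{equation}
where $S$ is the normalizing constant. We show that
\begin{equation}\label{lead}
\Delta_{u^{\ast}}(\widehat{p}_{t})\geq\min\Big(\frac{1}{200},\,\frac{b+2/n}{4}\Big).
\end{equation}
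We have $\mu_{n}(B)e^{w}\leq1/20$, so $0.9\leq e^{-1/10}\leq S\leq1.2$. Therefore $p_{t}(i)\geq3/(4n)$ for all $i$, and $p_{t}(B)\leq0.06$. By \eqref{draws}, $\widehat{p}_{t}(i)\geq1/(2n)$ for all $i$, and $\widehat{p}_{t}(B)\leq1/10$. The measure $\overline{p}$ associated with $\widehat{p}_{t}$ is then exactly $\mu_{n}$, and
\[
s_{u}(\widehat{p}_{t})=\widehat{p}_{t}(\varphi_{u})-\frac{|u-u^{\ast}|}{n}.
\]
Using \eqref{draws} again, for $u\neq u^{\ast}$,
\begin{equation}\label{gap}
s_{u^{\ast}}(\widehat{p}_{t})-s_{u}(\widehat{p}_{t})\geq p_{t}(\varphi_{u^{\ast}}-\varphi_{u})+\frac{|u-u^{\ast}|}{2n}.
\end{equation}
The function $\varphi_{u}$ vanishes on $B$ and has $\mu_{n}$-mean zero, and $e^{-bc}=\cosh b-c\sinh b$ on $B^{c}$. Hence $p_{t}(\varphi_{u})=-S^{-1}(\sinh b)\,\mu_{n}(c\varphi_{u})$. Since $c(c-c_{u})=|c-c_{u}|$, this gives
\begin{align*}
p_{t}(\varphi_{u^{\ast}}-\varphi_{u})&=\frac{\sinh b}{S}\Big[\mu_{n}(B^{c})\,\mu_{n}(|c-c_{u}|)-\mu_{n}(c)\,\mu_{n}(c-c_{u})\Big]\\
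&\geq\frac{\sinh b}{S}\big(\mu_{n}(B^{c})-|\mu_{n}(c)|\big)\,\mu_{n}(|c-c_{u}|)\;\geq\;\frac{2b}{3}\,\mu_{n}(|c-c_{u}|).
\end{align*}
The last inequality uses $\mu_{n}(B^{c})\geq0.95$, $|\mu_{n}(c)|\leq0.15$ and $S\leq1.2$. If $|u-u^{\ast}|>n/100$, the right side of \eqref{gap} is therefore at least $1/200$. Otherwise \eqref{sample} gives $\mu_{n}(|c-c_{u}|)\geq\frac12-2\mu_{n}(B)\geq0.4$, and the right side of \eqref{gap} is at least $b/4+1/(2n)$. This proves \eqref{lead}.

\medskip

\noindent\textbf{4. The confidence grows geometrically.}
We prove by induction that \eqref{state} holds at every round $t$, with parameters $(b_{t-1},w_{t-1})$. It holds for $t=1$ with $b_{0}=w_{0}=0$.

Assume that it holds up to round $t$. Write $\Delta_{t}=\Delta_{u^{\ast}}(\widehat{p}_{t})$, $\theta_{t}=\theta(L\Delta_{t})$, $\zeta_{t}=\zeta(L\Delta_{t})$, $\psi_{t}=\psi_{\widehat{p}_{t}}$ and $g_{t}=g_{\widehat{p}_{t}}=fh_{t}$. By \eqref{lead}, $\Delta_{t}>0$, so all other leads vanish and
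\begin{equation}\label{psi}
\psi_{t}=(1-\theta_{t})(1-2\cdot\one_{B})+\theta_{t}(2\cdot\one_{O}-1)+\zeta_{t}c.
\end{equation}
The edge is $r_{t}=\gamma(1+(p_{t}-\widehat{p}_{t})(\psi_{t}))$. Since $\|p_{t}-\widehat{p}_{t}\|\leq1/25$, it lies in $[0.95\gamma,1.05\gamma]$. Hence $\gamma/2\leq\alpha_{t}\leq2\gamma$. On the sample, $\psi_{t}=1-2(1-\theta_{t})\one_{B}+\zeta_{t}c$. Constants added to $g_{t}$ do not affect the weights, so $p_{t+1}$ has the form in \eqref{state} with
\[
b_{t}=b_{t-1}+\gamma\alpha_{t}\zeta_{t},\qquad w_{t}=w_{t-1}+2\gamma\alpha_{t}(1-\theta_{t}).
\]
Both sequences are nondecreasing. It remains to check their upper bounds.

If $\zeta_{t}=0$, then $b_{t}=b_{t-1}$. If $\zeta_{t}>0$, then $\Delta_{t}<2/L\leq1/200$, and \eqref{lead} gives
\begin{equation}\label{small}
b_{t-1}+2/n\leq4\Delta_{t}<1/50.
\end{equation}
In that case $b_{t}\leq1/50+\gamma^{2}/2<1/10$.

Call round $t$ \emph{unsaturated} if $\theta_{t}<1$. In such a round $\zeta_{t}=L\Delta_{t}/4>0$, so \eqref{small} holds and
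\[
b_{t}+\frac2n\geq\Big(1+\frac{\gamma^{2}L}{32}\Big)\Big(b_{t-1}+\frac2n\Big)=\Big(1+\frac{\gamma\lambda}{3200}\Big)\Big(b_{t-1}+\frac2n\Big).
\]
After $T_{0}$ unsaturated rounds we would have $b+2/n\geq2$, and \eqref{small} would exclude a further one. So at most $T_{0}$ of the rounds $1,\ldots,t$ are unsaturated. Only these rounds increase $w$, each by at most $4\gamma^{2}$. Thus $w_{t}\leq w_{\max}$, and the induction is complete.

\medskip

\noindent\textbf{5. The margins.}
We have $fF_{T}=\sum_{t\leq T}\alpha_{t}g_{t}$. Moreover
\begin{equation}\label{centre}
\Big|\frac{g_{t}}{\gamma}-\psi_{t}\Big|=|1-\widehat{p}_{t}(\psi_{t})|\leq2(1-\theta_{t})\widehat{p}_{t}(B)+\zeta_{t}\leq\frac{1-\theta_{t}}{5}+\frac14.
\end{equation}
On $B\setminus O$, formula \eqref{psi} gives $\psi_{t}=-1$, so $g_{t}<0$ there at every round. Since $B$ is independent of the cell index, $R(F_{T})\geq\mu(B\setminus O)\geq0.9\,\eta$ for every $T$. By concavity of the logarithm, $T_{0}\leq1+3200\ln n/\ln(1+\gamma\lambda)$. Hence $w_{\max}\leq1/4+12800\kappa\ln n$, and (i) follows because $0.9\,e^{-1/4}/400\geq1/600$.

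In a round with $\theta_{t}=1$, \eqref{psi} and \eqref{centre} give $g_{t}\geq\gamma/2$ on $O$ and $g_{t}\leq-\gamma/2$ on $O^{c}$. In every round, $|g_{t}|\leq2\gamma$. Let $\tau=\sum_{t\leq T}\alpha_{t}\geq\gamma T/2$. If $T\geq40T_{0}$, the steps of the unsaturated rounds add up to at most $2\gamma T_{0}\leq\tau/10$. On $O$ we therefore have
\[
fF_{T}\geq\frac{9\tau}{10}\cdot\frac{\gamma}{2}-\frac{\tau}{10}\cdot2\gamma=\frac{\gamma\tau}{4},
\]
and in the same way $fF_{T}\leq-\gamma\tau/4$ on $O^{c}$. The sample lies in $O$ and $\mu(O^{c})\geq9/10$, which proves (ii). $\Box$

\begin{remark}
The weak learner above depends on $n$, $\mu$ and $f$, and it is not computationally efficient. Theorem \ref{lower} identifies what can be deduced from stability and an edge alone. It does not assert that the weak learners used in practice behave in this way. The numerical constants have not been optimized.
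\end{remark}

\subsection{Results for the sample complexity}

\noindent We begin with boosting by reweighting. Let $n^{\star}(\varepsilon,\gamma,\lambda)$ be the least integer such that, for all $n\geq n^{\star}$ and all pairs satisfying $\mathcal{H}$, AdaBoost with $m=\infty$ has $\inf_{T\geq1}R(F_{T})\leq\varepsilon$ with probability at least $1/2$. This definition grants the algorithm the best possible stopping time.

\begin{corollary}[Reweighting]\label{reweight}
Assume $\mathcal{H}$ and $m=\infty$. Let $\widehat{T}$ be the first $T$ such that $\prod_{t\leq T}(1+\lambda\alpha_{t})\geq\sqrt{n}$. With probability at least $1-1/n$,
\[
R(F_{\widehat{T}})\leq Cn^{-\kappa/6}.
\]
If moreover $\lambda\geq40000\,\gamma$ and $\varepsilon$ is smaller than an absolute constant, then
\[
\ln n^{\star}(\varepsilon,\gamma,\lambda)=\Theta\Big(\frac{\ln(1+\gamma\lambda)}{\gamma^{2}}\,\ln\frac{1}{\varepsilon}\Big),
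\]
with absolute implied constants.
\end{corollary}

\noindent{\bfseries Proof}

\noindent Under $\mathcal{H}$ we have $\gamma\leq\alpha_{t}\leq1$. The function $\ln\cosh\alpha$ is convex, the function $\ln(1+\lambda\alpha)$ is concave, and both vanish at $0$. Their ratio is therefore nondecreasing for $\alpha>0$. Since $\ln\cosh\gamma\geq\gamma^{2}/3$, we get $\cosh\alpha_{t}\geq(1+\lambda\alpha_{t})^{\kappa/3}$. Theorem \ref{train} of the appendix then gives $\widehat{R}_{1}(F_{\widehat{T}})\leq e\,n^{-\kappa/6}$.

We apply Theorem \ref{upper} with $\delta=1/n$ and bound its second term. Since $\lambda\geq1$, we have $\ln(1+\gamma\lambda)\geq\gamma/2$, so $\kappa\leq2\gamma\leq1/2$. We may assume that $\ln n\geq24/\kappa$, because otherwise the claim is trivial with $C=e^{4}$. Then $1/\gamma\leq\ln n$, and
\[
1+\lambda\leq\frac{e^{\gamma^{2}/\kappa}}{\gamma}\leq n^{1/24}\ln n,\qquad\widehat{T}\leq1+\frac{\ln n}{\gamma}\leq1+\ln^{2}n.
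\]
As $G_{\widehat{T}}\leq(1+\lambda)\sqrt{n}$, the second term is $O(n^{-11/24}\ln^{4}n)$. This is $O(n^{-\kappa/6})$ because $\kappa\leq1/2$. The first claim follows, and with it the upper bound on $n^{\star}$.

By Theorem \ref{lower}(i), $n^{\star}$ exceeds every integer $n$ such that $1000\leq n<(600\varepsilon)^{-1/(12800\kappa)}$. Since $\kappa\leq1/2$, this range is not empty when $\varepsilon$ is smaller than an absolute constant. This gives the lower bound. $\Box$

\bigskip

\noindent For instance, with $\lambda=1$ and $\varepsilon=10^{-3}$, the same two estimates give $n^{\star}=\exp(\Theta(1/\gamma))$ as $\gamma\to0$. We turn to boosting by resampling.

\begin{corollary}[Resampling]\label{resample}
Let $0<\gamma\leq1/4$, $\lambda\geq1$ and $T_{n}=\lceil8\gamma^{-2}\ln n\rceil$.
\begin{enumerate}
\item[(a)] Assume $\mathcal{H}$ and $128(1+\lambda)^{2}\gamma^{-2}\ln(2nT_{n})\leq m<\infty$. With probability at least $1-2/n$,
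\[
R(F_{T_{n}})\leq C\lambda T_{n}^{2}\ln(nT_{n})\,\frac{\sqrt{m}}{n}.
\]
\item[(b)] Let $\lambda\geq40000\,\gamma$, $n\geq\max(1000,1/\gamma)$ and $2000\,n^{2}\ln n\leq m\leq\infty$. For some pair satisfying $\mathcal{H}$, with probability at least $9/10$,
\[
\widehat{R}_{1}(F_{T_{n}})=0\qquad\text{and}\qquad R(F_{T_{n}})\geq9/10.
\]
\end{enumerate}
\end{corollary}

\noindent{\bfseries Proof}

\noindent(a) We first control the edges, by the argument of \cite{BE02}. Condition on the past at round $t$, and let $V$ be the edge of $h_{t}$ under $\widehat{p}_{t}$ minus $r_{t}$. Changing one draw changes $h_{t}$ by at most $2\lambda/m$, and so changes $V$ by at most $(4\lambda+2)/m$. Let $h_{t}'$ be the hypothesis obtained after replacing $D=D_{t,1}$ by an independent copy. Then $\E V=\E[Y_{D}(h_{t}-h_{t}')(X_{D})]$, so $|\E V|\leq2\lambda/m\leq\gamma/4$. McDiarmid's inequality gives
\[
\Pr(|V|>\gamma/2)\leq2\exp\Big(-\frac{m\gamma^{2}}{128(1+\lambda)^{2}}\Big)\leq\frac{1}{nT_{n}}.
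\]
With probability at least $1-1/n$, all the edges $r_{1},\ldots,r_{T_{n}}$ therefore lie in $[\gamma/2,3/4]$. Theorem \ref{train} then gives $\widehat{R}_{1}(F_{T_{n}})\leq e\cdot e^{-\gamma^{2}T_{n}/8}\leq e/n$. We conclude by Theorem \ref{upper} with $\delta=1/n$, since $G_{T_{n}}\leq2\lambda T_{n}\sqrt{m}$ and $k_{T_{n}}\leq CT_{n}\ln(nT_{n})$.

\medskip

\noindent(b) We have $\ln(1+\gamma\lambda/3200)\geq\ln(1+12.5\gamma^{2})\geq9\gamma^{2}$. Hence
\[
40T_{0}\leq40+\tfrac{40}{9}\gamma^{-2}\ln n\leq T_{n}\leq n^{4},
\]
and Theorem \ref{lower}(ii) applies. The training margins are at least $\gamma^{2}T_{n}/8\geq\ln n>1$. $\Box$

\bigskip

\noindent Finally we return to the quantity bounded in \cite{KN01}.

\begin{corollary}[Stability of AdaBoost]\label{stab}
Assume $\mathcal{H}$ and $m=\infty$. Let $F_{T}'$ be the output obtained when $Z_{1}$ is replaced by an independent copy. Almost surely, for all $T$,
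\[
\|F_{T}-F_{T}'\|_{\infty}\leq\frac{4(2\lambda+5)^{T}}{n}.
\]
For the pair of Corollary \ref{resample}(b), on the other hand,
\[
\E\min\big(1,|F_{T_{n}}(X_{1})-F_{T_{n}}'(X_{1})|\big)\geq0.7.
\]
Thus, for fixed $\gamma$ and $\lambda\geq40000\,\gamma$, no bound of the form $e^{o(T)}/n$ holds under $\mathcal{H}$, even with probability tending to one.
\end{corollary}

\noindent{\bfseries Proof}

\noindent Primes refer to the second run. Put $e_{t}=\|F_{t}-F_{t}'\|_{\infty}$ and $d_{t}=e_{t}+4\cdot3^{t}/n$. Since $e^{2\alpha_{t}}\leq3$, no weight at round $t$ exceeds $3^{t-1}/n$. Condition both weight vectors on $\{2,\ldots,n\}$ and apply Lemma \ref{tilt}. This shows that the two measures given to $W$ at round $t$ are within distance
\[
2p_{t}(1)+2p_{t}'(1)+e_{t-1}\leq d_{t-1}.
\]
Hence $\|h_{t}-h_{t}'\|_{\infty}\leq\lambda d_{t-1}$ and $|r_{t}-r_{t}'|\leq(1+\lambda)d_{t-1}$. On $[0,1/2]$, the function $\artanh$ is $\frac43$-Lipschitz and at most $\frac23$. So $e_{t}\leq e_{t-1}+(2\lambda+2)d_{t-1}$, and $d_{t}\leq(2\lambda+5)d_{t-1}$. Since $d_{0}=4/n$, the first claim follows.

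For the second, let $\ell(s)=\min(1,(1-s)_{+})$. The example $Z_{1}$ is independent of $F_{T_{n}}'$, so Corollary \ref{resample}(b) gives $\E\ell(Y_{1}F_{T_{n}}'(X_{1}))\geq\E R(F_{T_{n}}')\geq0.81$. It also gives $\E\ell(Y_{1}F_{T_{n}}(X_{1}))\leq0.1$. We conclude with $|\ell(s)-\ell(s')|\leq\min(1,|s-s'|)$. The last assertion holds because $T_{n}=O(\ln n)$. $\Box$

\bigskip

\noindent The results can be summarized as follows.

\begin{itemize}
\item Under reweighting, the stability of the weak learner protects AdaBoost for a number of rounds of order $\ln n/\ln(1+\gamma\lambda)$. In the worst case it does not protect it longer, even if the training margins are large.

\item Early stopping makes boosting by reweighting consistent. For fixed $\lambda$, however, no stopping rule makes its sample complexity polynomial in $1/\gamma$.

\item Resampling with $m=n^{a}$ draws, for any fixed $0<a<2$, has sample complexity polynomial in $\lambda$, $1/\gamma$ and $1/\varepsilon$. The two standard implementations of AdaBoost are therefore exponentially far apart.

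\item For fixed $\gamma$ and $\lambda\geq40000\,\gamma$, the worst-case error after $T_{n}$ rounds tends to zero if $\ln n\ll m\ll n^{2}/\ln^{6}n$. It is at least $9/10$ if $m\geq2000\,n^{2}\ln n$.

\item We have not determined the exact constant in the exponent $\Theta(\kappa)$, nor the exact logarithmic factors at the threshold $m=n^{2}$.
\end{itemize}

\section{Appendices}

\subsection{Inequalities}

\noindent The proofs use three classical results. The first controls the training error of AdaBoost, and the other two are concentration inequalities.

\begin{theorem}[\cite{FS97,SS99}]\label{train}
If each $h_{t}$ takes values in $[-1,1]$ and $\alpha_{t}=\artanh r_{t}$, then
\[
\frac1n\sum_{i=1}^{n}e^{-Y_{i}F_{T}(X_{i})}\leq\prod_{t=1}^{T}\sqrt{1-r_{t}^{2}}=\prod_{t=1}^{T}\frac{1}{\cosh\alpha_{t}}.
\]
In particular, $\widehat{R}_{1}(F_{T})$ is at most $e$ times this product.
\end{theorem}

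\begin{theorem}[Hoeffding \cite{H63}]
Let $\overline{V}$ be the average of $k$ independent variables, each with values in an interval of length $l$. For $s>0$,
\[
\Pr(\overline{V}-\E\overline{V}\geq s)\leq\exp(-2ks^{2}/l^{2}).
\]
\end{theorem}

\begin{theorem}[McDiarmid \cite{M89}]
Let $V$ be a function of $k$ independent variables that changes by at most $d$ when one of them is changed. For $s>0$,
\[
\Pr(|V-\E V|\geq s)\leq2\exp\big(-2s^{2}/(kd^{2})\big).
\]
\end{theorem}

\end{document}
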